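# Barron-type Spaces Have No Smoothness Gap on Tame Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barron space $\mathcal B_s(\Omega)$ of two-layer ReLU$^s$ networks lies between the spectral Barron spaces $\mathcal F_{s+1}(\Omega)$ and $\mathcal F_{s-\delta}(\Omega)$, and neither index can be improved in general. We ask whether this gap of one derivative ever occurs for a function given by a finite formula. For tame functions, which include all semialgebraic functions and finite networks of any depth, it does not. We prove
$$\|f\|_{\mathcal B_s(\Omega)}\le C\|f\|_{\mathcal F_s(\Omega')}\qquad(s\ge0,\ \Omega\subset\operatorname{int}\Omega'),$$
with $C$ uniform over each tame family. On a convex polytope, a tame function has the same critical exponent $\kappa$ in both scales, and $\kappa$ is rational or infinite. For irrational $s$, the two spaces therefore contain the same tame functions. We also show that tame Barron functions are approximated at essentially the Barron rate of dimension $d-1$, and that this exponent is tight.

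## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be compact. We consider two-layer networks of width $m$,
$$f_m(x)=\sum_{j=1}^m a_j\sigma_s(w_j\cdot x+b_j),\qquad \sigma_s(z)=\max(0,z)^s,$$
where $\sigma_0=\mathbf 1_{(0,\infty)}$. Two scales of spaces are used to describe the functions that these networks approximate well.

**Definition 1.1.** Let $\|v\|_\Omega=\sup_{x\in\Omega}|v\cdot x|$. For $s\ge0$ and $f:\Omega\to\mathbb R$, set
$$\|f\|_{\mathcal F_s(\Omega)}=\inf_{F|_\Omega=f}\int(1+\|\xi\|_\Omega)^s|\hat F(\xi)|\,d\xi,\qquad
\|f\|_{\mathcal B_s(\Omega)}=\inf_\rho\mathbb E_\rho\big[|a|(\|w\|_\Omega+|b|)^s\big].$$
Here $\hat F$ may be a measure, and $\rho$ runs over the probability measures with $f(x)=\mathbb E_\rho[a\sigma_s(w\cdot x+b)]$ on $\Omega$. The functions of finite norm form the spectral Barron space $\mathcal F_s(\Omega)$ and the Barron space $\mathcal B_s(\Omega)$.

The Barron norm is the one that networks control, while the spectral norm is the one that can usually be estimated. For positive integers $s$ and $\delta\in(0,1)$, they satisfy
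$$\delta\|f\|_{\mathcal F_{s-\delta}(\Omega)}\lesssim_s\|f\|_{\mathcal B_s(\Omega)}\lesssim_s\|f\|_{\mathcal F_{s+1}(\Omega)}.\tag{1}$$
The upper bound goes back to [Bar93, KB18, Xu20], and the lower bound is due to Wu [Wu23]. Both are tight; see [CPV23, Proposition 7.4] and [Wu23].

The extra derivative in (1) pays for oscillation. On a cube, $\cos(Nx_1)$ has spectral norm of order $N^s$ and Barron norm of order $N^{s+1}$. Superposing infinitely many such waves gives a function whose smoothness differs in the two scales. Can a function given by a finite formula, such as a deep network, do the same? Its singular set may be curved and highly degenerate, so its Fourier transform can be very complicated. To make the question precise, we use the following class.

**Definition 1.2** ([CM11]). A set or function is *subanalytic* if it is definable in the real field expanded by the restrictions of analytic functions to compact cubes. A function on a subanalytic set is *tame* if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. A family $(f_\theta)_{\theta\in\Theta}$ is *tame* if $(\theta,x)\mapsto f_\theta(x)$ is tame on $\Theta\times\mathbb R^d$.

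In [CM11] these are called globally subanalytic and constructible, respectively. Every semialgebraic function is tame. So is every finite network built from affine maps, ReLU$^k$, maxima and analytic operations such as tanh, GELU or softmax, once it is set to zero outside a large cube. The ReLU$^k$ networks of a fixed architecture, with unrestricted weights, form a tame family.

### 1.1 Our Contribution

Our first result removes the extra derivative from (1).

**Theorem 1.3.** Let $\Omega,\Omega'$ be compact with $\Omega\subset\operatorname{int}\Omega'$, and let $s\ge0$ be real. For every tame family of functions $f_\theta$ that are continuous on $\Omega'$, there is a constant $C$ such that
$$\|f_\theta\|_{\mathcal B_s(\Omega)}\le C\|f_\theta\|_{\mathcal F_s(\Omega')}\qquad\text{for all }\theta.$$

For example, a tame function with one finite Fourier moment has finite ReLU Barron norm, although two moments are needed in general. The constant $C$ depends on the family, on $s$ and on the domains. It comes from a dimension-free inequality, Lemma 2.2, in which a count of oscillations replaces the extra derivative.

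The next theorem compares the two scales on the same domain.

**Theorem 1.4.** Let $f:\mathbb R^d\to\mathbb R$ be tame, and continuous on a compact set $\Omega$ with nonempty interior. Assume that

- (a) $\Omega$ is a convex polytope, or
- (b) $\operatorname{supp}f\subset\operatorname{int}\Omega$.

Then there is $\kappa\in\mathbb Q_{\ge0}\cup\{\infty\}$ such that
$$f\in\mathcal B_s(\Omega)\cap\mathcal F_s(\Omega)\ \text{ for }0\le s<\kappa,\qquad f\notin\mathcal B_s(\Omega)\cup\mathcal F_s(\Omega)\ \text{ for }s>\kappa.$$
In case (b), if $0<\kappa<\infty$, there is an integer $\nu\ge1$ with
$$\|f\|_{\mathcal F_{\kappa-\delta}(\Omega)}\asymp\delta^{-\nu}\qquad(\delta\downarrow0),$$
and $f\in\mathcal B_\kappa(\Omega)$ forces $\nu=1$.

The two scales can thus disagree about $f$ at only one index, which is rational. In case (b), the factor $\delta$ in (1) has the exact order for *every* tame $f\in\mathcal B_s(\Omega)\setminus\mathcal F_s(\Omega)$.

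The exponent $\kappa$ also governs approximation at finite width.

**Theorem 1.5.** In the setting of Theorem 1.4, let $d\ge2$ and $\kappa>0$, and let $k\ge0$ be an integer. For every
$$\gamma<\min\Big\{k+1,\ \frac12+\frac{2\kappa+1}{2(d-1)}\Big\},$$
there are two-layer ReLU$^k$ networks $f_m$ of width $m$ with $\|f-f_m\|_{L^2(\Omega)}=O(m^{-\gamma})$.

Siegel and Xu [SX24] proved the exponent $\frac12+\frac{2k+1}{2d}$ for $\mathcal B_k(\Omega)$, and showed that it is optimal over the unit ball for networks with bounded coefficients. A tame $f\in\mathcal B_k(\Omega)$ with $k\ge1$ has $\kappa\ge k$. For such $f$, Theorem 1.5 replaces $d$ by $d-1$, up to an arbitrarily small loss. We place no restriction on the weights.

Recent work compares Barron-type spaces sharply with Besov and Sobolev spaces [LM23, HT26, LW26]. Those results concern whole spaces, for which the gap in (1) is unavoidable. Particular singular functions were analysed by ridgelet and Radon methods in [Can01, OWSS20].

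The closest idea to ours is the stationary set method of Basu, Guo, Zhang and Zorin-Kranich [BGZZ21]. They estimate oscillatory integrals by showing that a parametric integral of tame data changes monotonicity boundedly often. We apply this principle to a ridgelet formula of the type in [Mur96, Can99]. The rationality of $\kappa$ rests on the integration theory of Cluckers and Miller [CM13].

**Tightness.** The following examples show the limits of the three theorems.

**Proposition 1.6.**

1. On $\Omega=[-1,1]$, both $|x|$ and $x\log|x|$ have $\kappa=1$ and $\mathcal F_{1-\delta}$ norm $O(1/\delta)$. Only the first belongs to $\mathcal B_1(\Omega)$.
2. Let $f(x,y)=(y-x^2)^{1/5}$. For every $t\in[0,1)$ there is a compact convex $C^2$ arc $\Omega$ with $f\in\mathcal F_t(\Omega)\setminus\mathcal B_0(\Omega)$.
3. Let $d\ge2$, $\Omega=[-1,1]^d$ and $f(x)=|x|^a$, where $a>0$ is rational and not an even integer. Then $\kappa=a$, and the conclusion of Theorem 1.5 fails for every $\gamma>\frac12+\frac{2a+1}{2(d-1)}$.

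By the first part, a simple pole does not imply a finite Barron norm. By the second, some hypothesis on the domain is needed.

## 2 Proofs

**Notation.** We write $X\lesssim_nY$ if $X\le CY$ with $C$ depending only on $n$. Without a subscript, the constant may depend on all fixed data. We use $\hat F(\xi)=(2\pi)^{-d}\int F(x)e^{-i\xi\cdot x}dx$ and
$$[F]_s=\int(1+|\xi|)^s|\hat F(\xi)|\,d\xi,$$
so that $[FG]_s\le[F]_s[G]_s$. If $\Omega$ has interior points, then $\|\cdot\|_\Omega$ is equivalent to the Euclidean norm $|\cdot|$. We fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. The closed unit ball is $B$.

We use three known facts.

**(F1)** If $F$ is tame on $X\times\mathbb R^l$ and every $F(x,\cdot)$ is integrable, then $x\mapsto\int F(x,y)\,dy$ is tame. This is [CM11, Theorem 1.3], which extends [CLR00].

**(F2)** Let $F$ be tame on $X\times\mathbb R$, and let $r\ge0$ be an integer. There is $K$ such that, for every $x$, one can remove at most $K$ points from $\mathbb R$ with the following effect. On each remaining interval, $F(x,\cdot)$ is $C^r$, and its derivatives of orders $0,\dots,r$ are monotone and do not change sign. This follows from the o-minimality of $\mathbb R_{\mathrm{an},\exp}$ [DMM94] by cell decomposition and uniform finiteness [Dri98, Chapters 3 and 7].

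**(F3)** Given finitely many subanalytic functions on $\mathbb R^l$, one can partition $\mathbb R^l$, up to a null set, into finitely many pieces of the following kind. Each piece is the image of a set $\Pi\times(0,1)^q$ under an analytic diffeomorphism, where $\Pi\subset\mathbb R^{l-q}$ is bounded, open and connected. In the coordinates $(y,z)\in\Pi\times(0,1)^q$, the Jacobian and each given function are either zero or of the form $z^\alpha u(y,z)$. Here $\alpha\in\mathbb Z^q$, and $u$ is analytic and nowhere zero near $\overline\Pi\times[0,1]^q$. This is [CM13, Theorem 1.5] and the remark following it.

### 2.1 Proof of Theorem 1.3

We first bound the cost of one smooth ridge function.

**Lemma 2.1.** Let $n$ be an integer, $0\le s\le n$, $L\ge1$ and $g\in C^\infty(\mathbb R)$. There is a function $a$ with
$$g(t)=\int_{-2L}^La(b)\sigma_s(t-b)\,db\quad(|t|\le L),\qquad \|a\|_{L^1}\lesssim_n\sum_{j=0}^{n+2}\|g^{(j)}\|_{L^1(\mathbb R)}.$$

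*Proof.* Write $s=j+\alpha$ with $j$ an integer and $0\le\alpha<1$. Put $h=\chi(\cdot/L)g$ and $v=h^{(j+1)}$. Since $L\ge1$, it suffices to bound $\|a\|_{L^1}$ by $\|v\|_{L^1}+\|v'\|_{L^1}$. If $\alpha=0$, Taylor's formula gives the claim with $a=v/j!$.

Otherwise, let $I^\beta u(t)=\Gamma(\beta)^{-1}\int_{-\infty}^t(t-b)^{\beta-1}u(b)\,db$. The semigroup law gives $h=I^{j+2}v'=I^{s+1}I^{1-\alpha}v'$. We may therefore take $a=I^{1-\alpha}v'/\Gamma(s+1)$, which vanishes for $b<-2L$. Integration by parts gives
$$I^{1-\alpha}v'(b)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{v(b)-v(b-\tau)}{\tau^{1+\alpha}}\,d\tau.$$
Splitting the integral at $\tau=1$ bounds its $L^1$ norm by $2(\|v\|_{L^1}+\|v'\|_{L^1})$. ∎

Next we decompose $f\in C_c(\mathbb R^d)$ into ridge functions. For integers $p\ge0$, define
$$G_p(w,t)=\int_0^\infty u^{d+p}e^{-u}\hat f(uw)e^{iut}\,du=\frac{(d+p)!}{(2\pi)^d}\int_{\mathbb R^d}\frac{f(y)\,dy}{\big(1+i(w\cdot y-t)\big)^{d+p+1}}.\tag{2}$$
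The first expression controls the size of $G_p$. The second has a rational kernel, so it preserves tameness. Note that $\partial_tG_p=iG_{p+1}$.

Let $K_n(f)$ be the least $K$ with the following property. For almost every $w$ and every $n\le p\le2n+2$, each of $\operatorname{Re}G_p(w,\cdot)$ and $\operatorname{Im}G_p(w,\cdot)$ is piecewise monotone with at most $K$ pieces.

**Lemma 2.2.** For $0\le s\le n$, every compact $\Omega$ and every $f\in C_c(\mathbb R^d)$,
$$\|f\|_{\mathcal B_s(\Omega)}\lesssim_nK_n(f)\int(1+\|\xi\|_\Omega)^s|\hat f(\xi)|\,d\xi.$$

*Proof.* Let $K=K_n(f)$, let $M$ be the integral on the right, and assume that both are finite. A function with $K$ monotone pieces has total variation at most $2K$ times its supremum norm. Hence, for $n\le p\le2n+2$ and almost every $w$,
$$\int|G_{p+1}(w,t)|\,dt\le4K\sup_t|G_p(w,t)|\le4K\int_0^\infty u^{d+p}e^{-u}|\hat f(uw)|\,du.$$
Substitute $\xi=uw$ and use $(1+\|\xi\|_\Omega/u)^s\le(1+u^{-n})(1+\|\xi\|_\Omega)^s$. This gives
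$$\iint(1+\|w\|_\Omega)^s|G_{p+1}(w,t)|\,dt\,dw\le4K\big(p!+(p-n)!\big)M.\tag{3}$$
The same substitution and Fourier inversion give the absolutely convergent formula
$$f(x)=\frac1{(n+1)!}\int_{\mathbb R^d}\operatorname{Re}G_{n+1}(w,w\cdot x)\,dw.$$

Apply Lemma 2.1 to $g=\operatorname{Re}G_{n+1}(w,\cdot)$ with $L=1+\|w\|_\Omega$. The resulting density $a(w,b)$ is jointly measurable by its explicit formula. We have $|g^{(j)}|\le|G_{n+1+j}|$, and $\|w\|_\Omega+|b|\le3L$ on the range of integration. By (3), the resulting representation of $f$ on $\Omega$ has cost $\lesssim_nKM$. ∎

**Remark 2.3.** The count can be explicit. Suppose that $f\in C_c(\mathbb R^d)$ is piecewise polynomial of degree at most $n$ on a triangulation of its support with $V$ vertices. For a simplex $S$, with $v,v'$ running over its vertices,
$$\int_Se^{-i\xi\cdot y}dy=d!\,|S|\sum_ve^{-i\xi\cdot v}\prod_{v'\ne v}\big(i\xi\cdot(v'-v)\big)^{-1}.$$
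Differentiating in $\xi$ shows that $\hat f(uw)=\sum_v\sum_{j=0}^nc_{v,j}(w)u^{-d-j}e^{-iuw\cdot v}$ for almost every $w$. For $p\ge n$, the function $G_p(w,\cdot)$ is then rational, vanishes at infinity, and has at most $V$ poles, each of order at most $p+1$. Counting the zeros of the derivatives of its real and imaginary parts gives $K_n(f)\le4(n+2)V$ in every dimension.

**The proof of Theorem 1.3.** Fix an integer $n\ge s$. Choose a semialgebraic $\zeta\in C_c^{n+d+1}(\operatorname{int}\Omega')$ with $\zeta=1$ on $\Omega$, for instance a finite sum of tensor product B-splines on a fine grid. Then $[\zeta]_n<\infty$. Every extension $F$ of $f_\theta|_{\Omega'}$ satisfies $\zeta F=\zeta f_\theta$, so
$$[\zeta f_\theta]_s\lesssim\|f_\theta\|_{\mathcal F_s(\Omega')},\tag{4}$$
uniformly in $\theta$ and in $s\in[0,n]$.

Form $G_p$ from $\zeta f_\theta$. By (2) and (F1), its real and imaginary parts are tame in $(\theta,w,t)$. By (F2), $\sup_\theta K_n(\zeta f_\theta)<\infty$. Lemma 2.2 and (4) finish the proof. ∎

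### 2.2 Proof of Theorem 1.4

We need the lower bound in (1) for real $s$. The argument is that of [Wu23], with a different estimate for a single neuron.

**Lemma 2.4.** For real $s>0$ and $0<\delta\le s$, we have $\delta\|f\|_{\mathcal F_{s-\delta}(\Omega)}\lesssim_s\|f\|_{\mathcal B_s(\Omega)}$.

*Proof.* Let $h_b(z)=\chi(z)\sigma_s(z+b)$. We claim that
$$|\hat h_b(\tau)|\lesssim_s(1+|b|)^s(1+|\tau|)^{-s-1}.$$
For $|b|\ge3$, the function $h_b$ is smooth and each derivative is $O((1+|b|)^s)$, which gives the claim. For $|b|<3$, write $h_b$ as the product of $\chi(z)e^{z+b}$ and $e^{-(z+b)}\sigma_s(z+b)$. The first factor stays in a bounded set of Schwartz functions. The Fourier transform of the second has modulus $\frac{\Gamma(s+1)}{2\pi}(1+\tau^2)^{-(s+1)/2}$. Convolving the two transforms proves the claim.

If $\|w\|_\Omega=1$, then $\sigma_s(w\cdot x+b)=\int\hat h_b(\tau)e^{i\tau w\cdot x}d\tau$ on $\Omega$. This representation has $\mathcal F_{s-\delta}$ cost $\lesssim_s(1+|b|)^s/\delta$. Neurons with $\|w\|_\Omega=0$ are constant on $\Omega$. Rescale the other neurons by homogeneity and integrate against $\rho$. ∎

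The next lemma describes how a tame integral diverges. Its rationality statement is contained in [CM13, Theorem 1.2]. We also need the order of the pole.

**Lemma 2.5.** Let $g\ge1$ be subanalytic on $\mathbb R^l$, and let $\mu$ have tame real and imaginary parts. Put $I(s)=\int g^s|\mu|$, and suppose that $\kappa=\sup\{s\in\mathbb R:I(s)<\infty\}$ is a real number. Then $\kappa\in\mathbb Q$, and $I(\kappa-\delta)\asymp\delta^{-\nu}$ as $\delta\downarrow0$ for some integer $\nu\ge1$.

*Proof.* Apply (F3) to $g$ and to the subanalytic functions from which $\mu$ is built. Uniformly for bounded $s$, the integral $I(s)$ is comparable to a finite sum of integrals
$$J(s)=\int_\Pi\int_{(0,1)^q}z^{\alpha-sr}|H(y,z)|\,\frac{dz\,dy}{z_1\cdots z_q},\qquad H=\sum_\beta h_\beta(y,z)(\log z)^\beta.$$
Here $\alpha,r\in\mathbb Z^q$, and $r_i\ge0$ because $g\ge1$. The sum is finite, and the $h_\beta$ are analytic near $\overline\Pi\times[0,1]^q$. The monomials $(\log z)^\beta$ are linearly independent over such functions, as one sees by continuing analytically around each $z_i=0$. We discard the pieces with $H=0$.

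For $A\subset\{1,\dots,q\}$, obtain $H_A$ by setting $z_i=0$ for $i\in A$ in the coefficients $h_\beta$, leaving the logarithms unchanged. If $H_A\ne0$, let $e_A$ be its total degree in $(\log z_i)_{i\in A}$. After moving common powers of $z_i$ into $z^\alpha$, we may assume that $H_{\{i\}}\ne0$ for every $i$. Then $|H|\gtrsim1$ near a generic point of each face $z_i=0$. Consequently,
$$J(s)<\infty\iff\alpha_i>sr_i\ \text{ for all }i.$$
Thus $\kappa$ is the least ratio $\alpha_i/r_i$ with $r_i>0$ over all pieces, and it is rational.

On a given piece, let $D=\{i:\alpha_i=\kappa r_i\}$. Note that $r_i>0$ for $i\in D$. If $D$ is empty, then $J(\kappa-\delta)=O(1)$. Otherwise we claim that $J(\kappa-\delta)\asymp\delta^{-\nu}$, where
$$\nu=\max\{|A|+e_A:\ A\subset D,\ H_A\ne0\}\ge1.$$

For the upper bound, write each coefficient as $h=h|_{z_i=0}+z_i\tilde h$, successively for $i\in D$. This gives
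$$H=\sum_{A\subset D}\tilde H_A\prod_{i\in D\setminus A}z_i.$$
Each $\tilde H_A$ is a polynomial in $\log z$ with bounded coefficients. It vanishes if $H_A=0$, and otherwise has degree at most $e_A$ in $(\log z_i)_{i\in A}$. A variable with $i\in A$ contributes
$$\int_0^1z_i^{\delta r_i-1}|\log z_i|^{\beta_i}dz_i\asymp\delta^{-1-\beta_i},$$
and every other variable contributes $O(1)$. The upper bound follows.

For the lower bound, take a maximizing set $A$. Put $z_i=e^{-u_i/\delta}$ with $u_i\in[1,2]$ for $i\in A$, and restrict the remaining variables to a closed ball inside their domain. There $z^{\alpha-(\kappa-\delta)r}\asymp1$, and the change of variables contributes $\delta^{-|A|}$. Moreover, $\delta^{e_A}H$ converges uniformly to the part of $H_A$ of degree $e_A$, evaluated at $\log z_i=-u_i$. This limit is a nonzero analytic function. Hence $J(\kappa-\delta)\gtrsim\delta^{-|A|-e_A}$.

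Taking the largest $\nu$ over the pieces completes the proof. ∎

An extension that nearly attains the spectral norm need not be tame. On a polytope, we can replace it by a tame one using the reflection of Hestenes [Hes41].

**Lemma 2.6.** Let $f$ and $\Omega$ be as in Theorem 1.4(a), and let $n\ge1$ be an integer. There is a tame $Ef\in C_c(\mathbb R^d)$, equal to $f$ on $\Omega$, such that
$$f\in\mathcal F_t(\Omega)\implies[Ef]_s<\infty\qquad(0\le s<t\le n).$$

*Proof.* **One reflection.** Choose $c_1,\dots,c_{n+1}$ with $\sum_jc_j(-j)^q=1$ for $0\le q\le n$. Let $\ell$ be affine, and let $v$ satisfy $\ell(x+v)=\ell(x)+1$. Define
$$RF(x)=\begin{cases}F(x),&\ell(x)\ge0,\\ \sum_jc_jF\big(x-(j+1)\ell(x)v\big),&\ell(x)<0.\end{cases}$$
This operator preserves $C_c(\mathbb R^d)$. We claim that, for $F\in C_c(\mathbb R^d)$,
$$[F]_t<\infty\implies[RF]_s<\infty\qquad(0\le s<t\le n).\tag{5}$$

Choose affine coordinates in which $\ell=x_1$ and $v=e_1$. Take $\eta\in C_c^\infty(\mathbb R)$ with $\eta(x_1)=1$ on $\operatorname{supp}RF$, and put $h_\lambda=\eta\,R(e^{i\lambda\,\cdot})$. Then
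$$RF(x)=\int\hat F(\xi)\,h_{\xi_1}(x_1)\,e^{i\xi'\cdot x'}d\xi.$$
The function $h_\lambda$ is $C^n$ and piecewise smooth. For $q\le n+1$, its $q$th weak derivative is a sum of terms $e^{ij\lambda z}a_j(z)$ with $j\in\{1,-1,\dots,-n-1\}$. Each $a_j$ is supported in $\operatorname{supp}\eta$ and has total variation $O((1+|\lambda|)^q)$. Hence
$$|\tau|^q|\hat h_\lambda(\tau)|\lesssim(1+|\lambda|)^q\sum_j(1+|\tau-j\lambda|)^{-1}.$$
Use $q=0$ for $|\tau|\le2(n+1)(1+|\lambda|)$, and $q=n+1$ elsewhere. We obtain
$$\int(1+|\tau|+|\xi'|)^s|\hat h_{\xi_1}(\tau)|\,d\tau\lesssim(1+|\xi|)^s\log(2+|\xi|),$$
which proves (5).

**A cone.** Near any $z\in\Omega$, the polytope coincides with the cone $C=\{\ell_1\ge0,\dots,\ell_r\ge0\}\supset\Omega$ defined by the constraints active at $z$. Let $v$ point from $z$ to an interior point of $\Omega$, and scale each $\ell_i$ so that $\ell_i(x+v)=\ell_i(x)+1$. Let $R_i$ be the reflection associated with $(\ell_i,v)$.

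The value $R_iF(x)$ uses only points $x+\tau v$ with $\tau\ge0$ at which $\ell_i\ge0$. No $\ell_j$ decreases in the direction $v$. Thus the restriction of $R_iF$ to $\{\ell_{i+1},\dots,\ell_r\ge0\}$ depends only on the restriction of $F$ to $\{\ell_i,\dots,\ell_r\ge0\}$, and extends it.

It follows that $R_CF:=R_r\cdots R_1F$ extends $F|_C$ and depends only on $F|_C$. On each of finitely many semialgebraic pieces, it is a linear combination of compositions of $F|_C$ with affine maps. So it is tame whenever $F|_C$ is.

**The polytope.** Choose finitely many semialgebraic $\zeta_a\in C_c^{n+d+1}$ with $\sum_a\zeta_a=1$ on $\Omega$, each supported in a ball where $\Omega$ coincides with such a cone $C_a$. Set
$$Ef=\sum_aR_{C_a}(\zeta_aF),$$
where $F$ is any continuous extension of $f|_\Omega$. The result is independent of $F$, is tame, and equals $f$ on $\Omega$. If $f\in\mathcal F_t(\Omega)$, choose $F$ with $[F]_t<\infty$ and apply (5) finitely many times, with intermediate exponents. ∎

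**The proof of Theorem 1.4.** Let $\kappa=\sup\{s\ge0:f\in\mathcal F_s(\Omega)\}$, with $\sup\emptyset=0$. If $s>\kappa$, then $f\notin\mathcal F_s(\Omega)$, and Lemma 2.4 gives $f\notin\mathcal B_s(\Omega)$.

Fix an integer $n\ge1$. Let $F=Ef$ in case (a) and $F=f$ in case (b). In case (b), the argument for (4) gives
$$[F]_s\asymp\|f\|_{\mathcal F_s(\Omega)}\qquad\text{uniformly for }0\le s\le n.\tag{6}$$
In both cases $F\in C_c(\mathbb R^d)$ is tame, and $[F]_s<\infty$ for $0\le s<\min(\kappa,n)$. By (F1) and (F2), $K_n(F)<\infty$. Since $n$ is arbitrary, Lemma 2.2 gives $f\in\mathcal B_s(\Omega)$ for all $0\le s<\kappa$.

Now suppose that $0<\kappa<n$, and form $G_{n+1}$ from $F$. Fourier inversion in (2), at $u=1$, gives
$$|\hat F(w)|\le\frac e{2\pi}\int|G_{n+1}(w,t)|\,dt.$$
Together with (3) for the unit ball, this shows that
$$[F]_s\asymp\iint(1+|w|)^s|G_{n+1}(w,t)|\,dt\,dw\qquad\text{uniformly for }0\le s\le n.$$
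The left side is finite for $s<\kappa$ and infinite for $s>\kappa$. Lemma 2.5 applies to the right side, so $\kappa\in\mathbb Q$ and $[F]_{\kappa-\delta}\asymp\delta^{-\nu}$. In case (b), the remaining claims follow from (6) and Lemma 2.4. ∎

### 2.3 Proof of Theorem 1.5

At frequency $N$, a general function needs about $N^{d-1}$ directions and $N$ biases in each direction. We show that a tame function needs only about $N^\varepsilon$ biases in each direction.

Choose $0\le s<\kappa$ and $\beta>0$ with
$$\gamma<\beta+\tfrac12,\qquad\beta<k+\tfrac12,\qquad\beta(d-1)<s+\tfrac12.$$
Replace $f$ by the extension $F$ from Section 2.2 and rescale. We may then assume that $f$ is tame and continuous, that $[f]_s<\infty$, and that $B$ contains both $\Omega$ and $\operatorname{supp}f$. Fix a small $\varepsilon>0$. The constants below may depend on $\varepsilon$, but not on $m$, the scales or the directions.

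**Frequency decomposition.** Let $N_0=m^\varepsilon$, and let $N$ run over $N_0,2N_0,4N_0,\dots$. Put $\varphi_{N_0}(u)=\chi(u/N_0)$, and $\varphi_N(u)=\chi(u/N)-\chi(2u/N)$ for $N>N_0$. In polar coordinates,
$$f(x)=\sum_N\int_{\mathbb S^{d-1}}g_{N,\omega}(\omega\cdot x)\,d\omega,\qquad g_{N,\omega}(t)=\frac12\int_{\mathbb R}\varphi_N(u)|u|^{d-1}\hat f(u\omega)e^{iut}du.$$
The profiles $g_{N,\omega}$ are real. With $M_N(\omega)=\int|\varphi_N(u)|\,|u|^{d-1}|\hat f(u\omega)|\,du$, we have
$$\|g_{N,\omega}^{(j)}\|_\infty\lesssim N^jM_N(\omega),\qquad\int M_N(\omega)\,d\omega\lesssim m^{\varepsilon s}N^{-s}.\tag{7}$$

**Localizing the biases.** The function $P(\omega,t)=\int_{\omega\cdot y\le t}f(y)\,dy$ is bounded, and it is tame by (F1). Fix an integer $r$ with $\varepsilon(\varepsilon r-d)\ge k+1$. Let $S_\omega$ be the set of at most $K$ points given by (F2), which we may take to be nonempty. For $\varrho=\operatorname{dist}(t,S_\omega)>0$, we have
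$$|\partial_t^jP(\omega,t)|\lesssim\varrho^{-j}\qquad(0\le j\le r).$$
Indeed, on one side of $t$ the monotone function $|\partial_t^jP|$ is at least its value at $t$ over a length $\varrho$. Apply the mean value theorem to a $j$th difference with step $\varrho/(2j)$ on that side.

It follows that $P(\omega,t+\tau)$ differs from its Taylor polynomial of degree $r-1$ at $t$ by $O((|\tau|/\varrho)^r)$, for all real $\tau$. For $N>N_0$, we can write
$$g_{N,\omega}(t)=N^d\int f(y)\,\psi\big(N(t-\omega\cdot y)\big)\,dy=N^{d+1}\int\psi'(-N\tau)P(\omega,t+\tau)\,d\tau,$$
where $\psi$ is a fixed Schwartz function whose Fourier transform vanishes near $0$. Since $\psi'$ annihilates polynomials, $|g_{N,\omega}(t)|\lesssim N^d(N\varrho)^{-r}$.

For $N>N_0$, multiply $g_{N,\omega}$ by a smooth cutoff that equals $1$ for $\varrho\le N^{\varepsilon-1}$, vanishes for $\varrho\ge2N^{\varepsilon-1}$, and has $j$th derivative $O(N^j)$. For $N=N_0$, multiply by $\chi$. Call the products $h_{N,\omega}$. The total error on $B$ is
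$$\lesssim\sum_{N>N_0}N^{d-\varepsilon r}\lesssim m^{-k-1}.$$
Each $h_{N,\omega}$ obeys the derivative bounds in (7). It is supported in at most $K$ intervals of total length $O(m^\varepsilon N^{\varepsilon-1})$.

**Discretizing the directions.** Let $D=\lceil8eN\rceil$. For $x,y\in B$ and $|u|\le2N$, the Taylor polynomial of degree $D-1$ approximates $e^{iu\omega\cdot(x-y)}$ within $(4N)^D/D!\le2^{-D}$. So, for $x\in B$, the function $\omega\mapsto g_{N,\omega}(\omega\cdot x)$ is within $O(N^d2^{-N})$ of a polynomial of degree less than $D$.

On the sphere these polynomials form a space of dimension $O(N^{d-1})$. By Carathéodory's theorem, there are $O(N^{d-1})$ nodes $\omega_i$ and weights $\lambda_i\ge0$, depending on $N$, that integrate this space and the continuous function $M_N$ exactly. The cutoff errors above are uniform in $\omega$. Hence, on $B$,
$$f(x)=\sum_N\sum_i\lambda_ih_{N,\omega_i}(\omega_i\cdot x)+O(m^{-k-1}),\qquad\sum_i\lambda_iM_N(\omega_i)\lesssim m^{\varepsilon s}N^{-s}.$$

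**Expanding in neurons.** For $T=1,2,4,\dots$, let $Q_T$ be the standard local spline quasi-interpolant of degree $k$ with knots $(NT)^{-1}\mathbb Z$. It satisfies $\|h-Q_Th\|_\infty\lesssim(NT)^{-k-1}\|h^{(k+1)}\|_\infty$. Also, the B-spline coefficients of a spline are bounded by a constant times its supremum norm [DL93, Chapters 5 and 7].

Set $Q_{1/2}=0$ and expand $h=h_{N,\omega_i}$ as $\sum_T(Q_T-Q_{T/2})h$. The term at level $T$ contains $O(m^\varepsilon N^\varepsilon T)$ B-splines, with coefficients $O(M_N(\omega_i)T^{-k-1})$. Composed with $x\mapsto\omega_i\cdot x$, each B-spline is a combination of $k+2$ neurons and has $L^2(B)$ norm $O((NT)^{-1/2})$.

Up to an error $O(m^{-k-1})$, we have now written $f$ as a sum of blocks indexed by $(N,T)$. Each block consists of $O(m^\varepsilon N^{d-1+\varepsilon}T)$ multiples of ridge B-splines, whose $L^2(B)$ norms add up to
$$A_{N,T}\lesssim m^{\varepsilon(1+s)}N^{\varepsilon-s-1/2}T^{-k-1/2}.$$

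**Sampling.** Keep every block with $N^{d-1+\varepsilon}T\le m$. This uses $O(m^{1+\varepsilon}\log m)$ neurons. For small $\varepsilon$, the choice of $\beta$ shows that the remaining blocks satisfy
$$A:=\sum_{N^{d-1+\varepsilon}T>m}A_{N,T}\le\sum_{N,T}\Big(\frac{N^{d-1+\varepsilon}T}m\Big)^\beta A_{N,T}\lesssim m^{\varepsilon(1+s)-\beta}.$$
We finish with Maurey's sampling argument (see [Bar93]). Draw $m$ of the remaining terms independently, with probabilities proportional to their norms. The resulting unbiased estimate of their sum has mean square error at most $A^2/m$.

We obtain a network of width $O(m^{1+\varepsilon}\log m)$ with error $O(m^{\varepsilon(1+s)-\beta-1/2})$. Since $\gamma<\beta+\frac12$, a sufficiently small $\varepsilon$ proves the theorem. ∎

### 2.4 Proof of Proposition 1.6

**Part 1.** The second derivatives of $|x|$ and $x\log|x|$ are $2\delta_0$ and $\mathrm{p.v.}\,1/x$. In both cases $(\chi f)''$ has a bounded Fourier transform. Hence $|\widehat{\chi f}(\xi)|\lesssim(1+|\xi|)^{-2}$, which gives the bound $O(1/\delta)$. Neither function is $C^1$, so neither lies in $\mathcal F_1(\Omega)$, and $\kappa=1$. Finally, $|x|=\sigma_1(x)+\sigma_1(-x)$, whereas $x\log|x|$ is not Lipschitz.

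**Part 2.** Take $L\ge2$ with $Lt<L-1$, and a nonzero $\eta\in C_c^\infty((1,2))$. Define
$$g(x)=c\sum_{j\ge1}2^{-(L-1)j}\eta(2^jx)\sin(2^{Lj}x).$$
Then $[g]_t\lesssim\sum_j2^{(Lt-L+1)j}<\infty$. The summands have disjoint supports in $[0,1]$ and their variations are bounded below, so $g$ has infinite variation.

On the $j$th support, $|(g^5)''|\lesssim c^52^{(5-3L)j}$. For small $c>0$, the function $x^2+g(x)^5$ is therefore $C^2$ and strictly convex. Let $\Omega$ be its graph over $[0,1]$. On $\Omega$ we have $f(x,y)=g(x)$, so $f\in\mathcal F_t(\Omega)$.

A Heaviside neuron has variation at most $2$ along a convex arc. Every member of $\mathcal B_0(\Omega)$ thus has finite variation along $\Omega$, and $f\notin\mathcal B_0(\Omega)$.

**Part 3.** Multiply $|x|^a$ by any smooth compactly supported function that equals $1$ near the origin. The Fourier transform of the product is asymptotic to $c|\xi|^{-d-a}$ with $c\ne0$. Hence $\kappa=a$, and $f\notin H^{a+d/2}$ near the origin.

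It is known that ridge functions approximate radial functions in $L^2(B)$ no better than polynomials of the corresponding degree [KLM08]. We include a short proof.

Let $f_m$ have weights $w_1,\dots,w_m$. Let $\mathcal H$ be the space of homogeneous polynomials of degree $N$, where $N$ is minimal with $\dim\mathcal H\ge2m$. Thus $N\asymp m^{1/(d-1)}$. Give $\mathcal H$ the inner product of the uniform probability measure on the sphere. Take an orthonormal basis $(q_i)$ of the subspace that vanishes at $w_1,\dots,w_m$, and put
$$P=(\dim\mathcal H)^{-1}\sum_iq_i^2.$$
For a full orthonormal basis, this expression equals $1$ on the sphere by rotation invariance. Hence $0\le P\le1$ there, and the mean of $P$ satisfies $\bar P\ge\frac12$.

Define
$$e_j=\Delta^j(1-|x|^2)_+^{2j}\quad(j\ge0),\qquad\phi_j=P(\nabla)\Delta^{j-N}(1-|x|^2)_+^{2j}\quad(j\ge N),$$
where $e_0=\mathbf 1_B$. On $B$, both are polynomials of degree $2j$, and integration by parts shows that they are orthogonal to all polynomials of lower degree. So the $\phi_j$ are mutually orthogonal, and the $e_j$ form an orthogonal basis of the radial functions in $L^2(B)$.

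Since $P(\nabla)f_m=0$ in the sense of distributions, $\langle f_m,\phi_j\rangle=0$. Plancherel's theorem gives $\|\phi_j\|_2\le\|e_j\|_2$. Averaging over rotations gives $\langle f,\phi_j\rangle=\bar P\langle f,e_j\rangle$. By Bessel's inequality,
$$\|f-f_m\|_{L^2(B)}^2\ge\frac14\sum_{j\ge N}\frac{\langle f,e_j\rangle^2}{\|e_j\|_2^2}.$$

A rate $O(m^{-\gamma})$ would therefore give polynomials of degree less than $2N$ that approximate $f$ in $L^2(B)$ within $O(N^{-\gamma(d-1)})$. By the interior Bernstein inequality and a dyadic summation, $f\in H^r$ near the origin for every $r<\gamma(d-1)$. Hence $\gamma(d-1)\le a+d/2$, which is the stated bound. ∎

## 3 Concluding Remark

For tame functions, the lower end of (1) gives the correct smoothness. In the settings of Theorem 1.4, a Fourier computation decides membership in $\mathcal B_s(\Omega)$ at every index except possibly one. It also yields an approximation exponent that cannot be improved in terms of $\kappa$ alone, below the spline order $k+1$.

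Two questions remain open. First, our bound on $K_n(f)$ is explicit only for piecewise polynomials on triangulations. A bound in terms of the size of a general network would make Theorem 1.3 quantitative in high dimensions. Second, we do not know whether Theorem 1.4(a) holds on the ball when the singularities of $f$ reach the boundary. The missing step is a version of Lemma 2.6 for curved boundaries.
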